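\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\JC}{\mathrm{JC}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\EC}{\mathrm{EC}}

\begin{document}
\title{On the Output-Sensitive Computation of Congestion Phases, with Application to Emergency Departments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Output-Sensitive Computation of Congestion Phases}
\institute{}
\maketitle

\begin{abstract}
The congestion phases of a piecewise linear system with priorities are indexed by its strictly feasible policies. Allamigeon, Capetillo and Gaubert showed that one policy can be tested in polynomial time, and asked whether all the strictly feasible policies can be listed in output-polynomial time. We prove that this is impossible unless $\mathrm{P}=\mathrm{NP}$, even for Petri nets with priorities in which one such policy is given. On the positive side, consider a Petri net with priorities that is inactive when it has no tokens and has no stationary regime of zero throughput for the admissible resources. If no strictly feasible policy has a real exponentially growing mode, we show that any two of these policies are joined by a sequence of strictly feasible policies, changing one bottleneck at a time. Hence they can all be listed with polynomial delay, starting from any one of them. The emergency department model of the same authors meets these conditions for all positive durations and arrival rates and all routing proportions, with an explicit starting policy. We also show that, for every system, the test of a policy needs a single linear program and its cell is closed.

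\keywords{Performance evaluation \and Petri nets with priorities \and Enumeration complexity \and Topological degree \and Emergency departments.}
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsubsection{Context: Congestion Phases of Timed Discrete Event Systems.}
In the max-plus approach to discrete event systems~\cite{BCOQ}, and in its extension to priority rules~\cite{ABG15,ABG21}, the number $z_i(t)$ of events of type $i\in[n]=\{1,\dots,n\}$ that have occurred by time $t$ obeys an equation
\begin{equation}\label{eq:D}
z_i(t)=\min_{a\in\A_i}\Big(r_i^a+\sum_{\tau\in\T}[P^a_\tau]_i\,z(t-\tau)\Big). \tag{$D$}
\end{equation}
The sets $\A_i$ are finite and nonempty, $\T$ is a finite set of nonnegative integer delays, and $[M]_i$ is the $i$th row of a matrix $M$. The constants $r_i^a$ are the resources. Priorities give rise to negative coefficients, so the dynamics is not monotone.

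One is interested in the stationary regimes $z(t)=u+\rho t$, where $\rho\ge0$ is the throughput. A \emph{policy} $\sigma$ selects a bottleneck $\sigma(i)\in\A_i$ for each $i$. Its \emph{cell} $C_\sigma$ is the set of resources for which some stationary regime has these bottlenecks. The policy is \emph{strictly feasible} if, for some admissible resources, such a regime exists with $\rho\neq0$. The cells of the strictly feasible policies make up the congestion phase diagram.

The main theorem of Allamigeon, Capetillo and Gaubert~\cite[Theorem~2]{ACG} decides the strict feasibility of a given policy in polynomial time, and describes the closure of its cell. Their algorithm applies this test to all the $\prod_i|\A_i|$ policies, so it takes exponential time even when the diagram is small. They leave open~\cite[Section~7]{ACG} the existence of an \emph{output-polynomial} algorithm, that is, one whose running time is polynomial in the input size and in the number of strictly feasible policies.

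\subsubsection{Contributions.}
We answer this question negatively in general, assuming $\mathrm P\neq\mathrm{NP}$, and positively under a weak stability condition.

Our main result (Theorem~\ref{th:main}) concerns Petri nets with priorities that satisfy three conditions: nothing happens without tokens, the admissible resources allow no regime of zero throughput, and no strictly feasible policy is \emph{divergent}. A policy is divergent if its linear dynamics has a real exponentially growing mode that vanishes on the transitions it starves. Given one strictly feasible policy, we list all of them with \emph{polynomial delay}: the time between two outputs is polynomial in the input size alone.

There are two ingredients. First, for any dynamics~\eqref{eq:D}, the lexicographic inequalities of~\cite{ACG} can be replaced by ordinary ones (Theorem~\ref{th:LP}). A policy is then tested by one linear program instead of up to quadratically many, and its cell is obtained exactly. Second, and this is the core of the argument, the strictly feasible policies are connected under changes of a single bottleneck (Theorem~\ref{th:connected}). Neither semisimplicity nor genericity of the delays is required.

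If the condition on divergent policies is dropped, no output-polynomial algorithm exists unless $\mathrm P=\mathrm{NP}$, even when a first policy is given. The same conclusion holds for general dynamics~\eqref{eq:D} with free resources (Theorem~\ref{th:hard}). Under our three conditions, finding a first policy is at least as hard as the P-matrix linear complementarity problem (Proposition~\ref{prop:seed}). However, it is immediate for nets with acyclic pathways and reusable resources, when ample staffing is admissible (Corollary~\ref{cor:service}). The emergency department of~\cite{ACG} is of this kind, and it has no divergent policy for any positive durations (Proposition~\ref{prop:ED}).

Section~\ref{sec:model} sets up the model and the assumptions, and Section~\ref{sec:algo} presents the algorithm. Connectedness is treated in Section~\ref{sec:connected}, lower bounds in Section~\ref{sec:hard}, and emergency departments in Section~\ref{sec:ED}. The proofs are gathered in the appendix.

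\subsubsection{Related Works.}
The counter equations of Petri nets with priorities come from~\cite{ABG15,ABG21}. It is known from these works and from~\cite{ABG17} that a bottleneck place leaves no flow to the transitions of lower priority. A description of stationary solutions by linear constraints is given in~\cite{ABG17} for a continuous-time variant. As recalled in~\cite{ACG}, the existence of fixed points of tropical polynomial systems is NP-hard~\cite{ABG21}. Our lower bound applies to nets in which a stationary regime is already known.

The closest work on the technical side is~\cite{HSCC}. It proves the existence of stationary regimes by a degree argument along a homotopy in a discount factor, under spectral conditions that also bear on infeasible policies. We borrow this homotopy. We apply it to a truncated operator, and we also run it locally around each fixed point, which lets us constrain only the feasible policies. Deducing uniqueness from a count of indices is classical, see for instance~\cite{Dierker}.

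The time shift behind Theorem~\ref{th:LP} is the one that yields the modified optimality equations of multichain Markov decision processes~\cite{DF}, \cite[Chapter~9]{Puterman}. In that monotone setting, the solution set of the optimality equations is connected~\cite{SF}. Searching an adjacency graph is standard in parametric optimization. It gives an output-sensitive algorithm for parametric complementarity problems with sufficient matrices~\cite{CFJ}, and our search has the same form as the one of~\cite{AA} for strictly convex quadratic programs. There, connectedness rests on sufficiency or convexity, which we do not have.

\section{Petri Nets with Priorities}\label{sec:model}

\subsubsection{Stationary Regimes.}
Put $P^a=\sum_\tau P^a_\tau$ and $\bar P^a=\sum_\tau\tau P^a_\tau$. When $z(t)=u+\rho t$, the term of index $a$ in~\eqref{eq:D} exceeds $z_i(t)$ by $\eta_i^a t+s_i^a$, where
\[
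\eta_i^a=[P^a]_i\rho-\rho_i,\qquad s_i^a=r_i^a+[P^a]_iu-[\bar P^a]_i\rho-u_i .
\]
Following~\cite{ACG}, a \emph{stationary regime} with policy $\sigma$ is a pair $(\rho,u)$ with $\rho\ge0$ and
\begin{equation}\label{eq:HL}
(\eta_i^a,s_i^a)\ge_{\mathrm{lex}}(0,0)\ \text{ for all } i \text{ and } a\in\A_i,\ \text{ with equality if } a=\sigma(i). \tag{$\mathrm{HL}_\sigma$}
\end{equation}
The cell $C_\sigma$ is the set of vectors $r$ for which such a pair exists.

In applications, some resources are equal to one another or fixed to zero. We therefore let $r$ range over an \emph{admissible set} $\Res$, given by finitely many strict or nonstrict linear inequalities. A policy is \emph{feasible} if $C_\sigma$ meets $\Res$. It is \emph{strictly feasible} if it has a stationary regime with $r\in\Res$ and $\rho\ne0$. In complexity statements, all the data, including the delays and $\Res$, are rational and written in binary.

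\subsubsection{Counter Equations.}
A \emph{net} has transitions $1,\dots,n$ and a finite set of places $\Pl$. A firing of $i$ takes one token from each place of $\A_i\subset\Pl$. Every place $p$ has at least one downstream transition. These transitions are totally ordered, and $j\succ_p i$ means that $j$ has priority over $i$. Nonnegative matrices $W_\tau\in\R^{\Pl\times n}$ give the amounts of tokens that become available $\tau$ time units after a firing. We say that $j$ \emph{feeds} $p$ if some $(W_\tau)_{pj}$ is positive. Proportion routing is obtained by giving each branch its own place, with fractional weights.

For an initial marking $m\ge0$, the dynamics is
\begin{equation}\label{eq:PN}
z_i(t)=\min_{p\in\A_i}\Big(m_p+\sum_\tau[W_\tau]_p\,z(t-\tau)-\sum_{j\succ_p i}z_j(t)-\sum_{j\prec_p i}z_j(t-\varepsilon)\Big). \tag{PN}
\end{equation}
As in~\cite{HSCC}, the left limit $t^-$ is represented by a delay $\varepsilon$, here a positive integer. As part of the definition of a net, we require the equations to be explicit: $z_j(t)$ occurs in the equation of $z_i(t)$ only if $j<i$. This is an instance of~\eqref{eq:D} with $r_i^p=m_p$. For nets, we regard $C_\sigma$ and $\Res$ as subsets of $\R^\Pl_{\ge0}$.

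Let $E_{pi}=1$ if $p\in\A_i$, and $E_{pi}=0$ otherwise. We set
\[
W(\alpha)=\sum_\tau\alpha^\tau W_\tau,\quad \bar W=\sum_\tau\tau W_\tau,\quad B(\alpha)=E-W(\alpha),\quad B=B(1).
\]
Given a policy $\sigma$, the places $\sigma(i)$ are said to be \emph{selected}. A transition $j$ is \emph{starved} if $j\prec_{\sigma(i)}i$ for some $i$. We denote by $P^\sigma(\alpha)$ the matrix with rows $\sum_\tau\alpha^\tau[P_\tau^{\sigma(i)}]_i$.

\begin{definition}\label{def:div}
A policy $\sigma$ is \emph{divergent} if there are $\alpha\in(0,1)$ and a nonzero $d\in\R^n$ such that $d_j=0$ for every starved transition $j$, and $[B(\alpha)]_p\,d=0$ for every selected place $p$.
\end{definition}

Such a vector satisfies $d=P^\sigma(\alpha)d$. Thus $\alpha^{-t}d$ is an exponentially growing solution of the linear part of the dynamics of $\sigma$. In particular, a policy whose linear dynamics is stable is not divergent.

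\subsubsection{Assumptions.}
We consider the following three conditions.

\begin{assumption}\label{as:1}
For $m=0$, every stationary regime has $\rho=0$, and~\eqref{eq:PN} has no solution $z(t)=\alpha^{-t}v$ with $0<\alpha<1$, $v\ge0$ and $v\ne0$.
\end{assumption}

\begin{assumption}\label{as:2}
No marking in $\Res$ has a stationary regime with $\rho=0$.
\end{assumption}

\begin{assumption}\label{as:3}
No strictly feasible policy is divergent.
\end{assumption}

The first two can often be read off the net. An \emph{input} is a transition $i$ whose only upstream place is a private loop, so that $z_i(t)=\lambda_i+z_i(t-1)$. The marking $\lambda_i$ of the loop is the \emph{arrival rate}. Inputs are counted among the $n$ transitions. A net is \emph{driven} if every other transition $i$ has an upstream place $p(i)$ such that the graph with an arc $j\to i$ whenever $j$ feeds $p(i)$ is acyclic.

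\begin{lemma}\label{lem:suff}
(i) A driven net satisfies Assumption~\ref{as:1}. A stationary regime of such a net has $\rho\neq0$ if and only if some arrival rate is positive.

(ii) Assumptions~\ref{as:1} and~\ref{as:3} hold for any net such that, for all policies $\sigma$,
\begin{equation}\label{eq:S}
(I-P^\sigma(\alpha))^{-1}\text{ exists for }0<\alpha<1,\text{ and is }O\big(\tfrac1{1-\alpha}\big)\text{ as }\alpha\to1. \tag{S}
\end{equation}
\end{lemma}

For a driven net, Assumption~\ref{as:2} can therefore be enforced by adding the constraint $\sum_i\lambda_i>0$ to $\Res$. This does not change the set of strictly feasible policies. Condition~\eqref{eq:S} holds for every policy that satisfies the spectral Assumptions~A and~B of~\cite{HSCC}, by Theorem~2 of that paper.

\section{Principle of the Algorithm}\label{sec:algo}

\subsection{Stationary Regimes and Linear Constraints}

Consider the system of ordinary linear constraints in the variables $(r,\rho,u)$:
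\begin{equation}\label{eq:L}
\rho\ge0,\qquad \eta_i^a\ge0,\quad s_i^a\ge0,\qquad \eta_i^{\sigma(i)}=s_i^{\sigma(i)}=0\qquad(i\in[n],\ a\in\A_i). \tag{$\mathrm L_\sigma$}
\end{equation}

\begin{theorem}\label{th:LP}
For any dynamics~\eqref{eq:D} and any resources $r$, a vector $\rho$ is the throughput of a stationary regime with policy $\sigma$ if and only if \eqref{eq:L} holds for some $u$. Hence $C_\sigma$ is the projection of the polyhedral cone~\eqref{eq:L} on the resource variables, and it is closed. Strict feasibility is decided by one linear program of polynomial size.
\end{theorem}

In particular, the outer approximation of $C_\sigma$ in~\cite[Theorem~2]{ACG} is always exact. For a net, let $V_\sigma$ be the cone of vectors of $\R^n_{\ge0}$ that vanish on the starved transitions. Let $X_\sigma$ be the cone of vectors of $\R^\Pl_{\ge0}$ that vanish on the selected places.

\begin{lemma}\label{lem:net}
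For a net, \eqref{eq:L} is equivalent to
\begin{equation}\label{eq:N}
\rho\in V_\sigma,\qquad \eta:=-B\rho\in X_\sigma,\qquad x:=m-Bu-\bar W\rho\in X_\sigma . \tag{$\mathrm N_\sigma$}
\end{equation}
\end{lemma}

Here $x_p+\eta_pt$ is the amount of tokens waiting in place $p$ at time $t$.

\subsection{Exploring the Policies by Single Switches}

Two policies are \emph{neighbors} if they differ at exactly one index. Each policy has $K=\sum_i(|\A_i|-1)$ neighbors. The algorithm \textsc{ListPhases} takes a strictly feasible policy $\sigma_0$ and proceeds as follows.
\begin{enumerate}
\item Mark $\sigma_0$ and put it in a queue.
\item While the queue is nonempty, remove a policy $\sigma$ from it and output $\sigma$ with the system~\eqref{eq:L}. Then mark each unmarked neighbor of $\sigma$, test it by Theorem~\ref{th:LP}, and add it to the queue if it is strictly feasible.
\end{enumerate}

\begin{theorem}\label{th:main}
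Consider a net satisfying Assumptions~\ref{as:1} and~\ref{as:2}, and a strictly feasible policy $\sigma_0$. The algorithm \textsc{ListPhases} runs with polynomial delay and solves at most $K$ linear programs per output. Moreover:
\begin{enumerate}
\item[(i)] under Assumption~\ref{as:3}, it outputs every strictly feasible policy exactly once;
\item[(ii)] without Assumption~\ref{as:3}, if none of the output policies is divergent, then their cells cover $\Res$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $k$ classes of patients arrive at rates $\lambda_1,\dots,\lambda_k>0$. Each class has its own queue and its own consultation, of duration $\tau_j\ge1$. The consultations share one pool of doctors, with priorities $1\succ\dots\succ k$. If consultation $j$ selects the pool, the later ones are starved. Their queues then grow and cannot be selected. So at most $k+1$ of the $2^k$ policies are strictly feasible.

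No policy is divergent. Indeed, a vector $d$ as in Definition~\ref{def:div} can be nonzero only at the first consultation $j$ that selects the pool, and then $(1-\alpha^{\tau_j})d_j=0$. Started from the policy that selects all the queues, \textsc{ListPhases} solves at most $k(k+1)$ linear programs.
\end{example}

\begin{remark}
The algorithm stores the marked policies. In case~(i), one can instead use polynomial space, with output-polynomial total time. By~\cite{Reingold}, given $N$ and $K$, one can generate in space $O(\log(NK))$ a universal exploration sequence: a walk rule that visits all the vertices of any connected $K$-regular graph on $N$ vertices, from any start. Make the graph of strictly feasible policies $K$-regular by replacing the rejected switches with loops. For $N=1,2,\dots$, replay the walk to test whether every strictly feasible neighbor of a visited policy is visited. The test succeeds at the latest when $N$ is the number of strictly feasible policies. Then output each policy at its first visit, which is again detected by replaying the walk.
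\end{remark}

\section{Connectedness of the Set of Feasible Policies}\label{sec:connected}

The \emph{switch graph} has the feasible policies as vertices, and its edges join neighbors. Stationary regimes are not isolated, since they can be shifted in time, so we study this graph through a discounted problem. For $0\le\alpha<1$ and $m\ge0$, define $\Phi_{\alpha,m}\colon\R^n\to\R^n$ by
\[
\Phi_{\alpha,m}(v)_i=\max\Big(0,\ \min_{p\in\A_i}\Big(m_p+[W(\alpha)]_p\,v-\sum_{j\succ_p i}v_j\Big)\Big).
\]
A policy $\sigma$ is \emph{tight} at $v$, for the parameters $(\alpha,m)$, if
\[
v\in V_\sigma\qquad\text{and}\qquad m-B(\alpha)v\in X_\sigma .
\]

\begin{lemma}\label{lem:fix}
A vector $v$ is a fixed point of $\Phi_{\alpha,m}$ if and only if some policy is tight at $v$. The policies tight at $v$ form a Cartesian product of subsets of the $\A_i$.
\end{lemma}

We recall the properties of the Brouwer degree that we need~\cite{Lloyd}. The integer $\deg(f,U)$ is defined when $U\subset\R^n$ is bounded and open, and $f$ is continuous with no zero on $\partial U$. It equals $1$ for $f=\id$ and $0\in U$. It vanishes when $f$ has no zero in $U$, and it is additive over disjoint open subsets of $U$ that together contain all the zeros. It is also invariant under homotopy: if $O\subset[0,1]\times\R^n$ is bounded and relatively open, and a continuous map $h$ has no zero on its relative boundary, then $\deg(h(\theta,\cdot),O_\theta)$ does not depend on $\theta$, where $O_\theta$ is the section of $O$ at $\theta$. The \emph{index} of an isolated fixed point of $\Phi$ is the degree of $\id-\Phi$ on a small ball around it.

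\begin{proposition}\label{prop:degree}
(i) Under Assumption~\ref{as:1}, the fixed points of $\Phi_{\alpha,m}$ stay bounded when $(\alpha,m)$ ranges over a compact subset of $[0,1)\times\R^\Pl_{\ge0}$, and $\id-\Phi_{\alpha,m}$ has degree $1$ on every large enough ball centered at $0$.

(ii) A fixed point of $\Phi_{\alpha,m}$ at which no divergent policy is tight is isolated and has index $1$.
\end{proposition}

The idea behind~(ii) is to decrease $\alpha$ to $0$ while increasing the marking, in such a way that the fixed point and its tight policies do not change. The next proposition links fixed points and stationary regimes in both directions. The marking is preserved only modulo the range of $B$, which is enough for our purpose.

\begin{proposition}\label{prop:limit}
(i) Let $(m,\rho,u)$ satisfy~\eqref{eq:N}. There are markings $m_\alpha\ge0$, for $0\le\alpha<1$, such that $\sigma$ is tight at a fixed point of $\Phi_{\alpha,m_\alpha}$, and $m_\alpha\to m-Bu$ as $\alpha\to1$.

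(ii) Suppose that Assumption~\ref{as:1} holds. Let $m$ be a marking and $u\in\R^n$. Let $\alpha_k\to1$, and let $m_k\ge0$ tend to $m-Bu$. If $\sigma$ is tight at a fixed point of $\Phi_{\alpha_k,m_k}$ for every $k$, then $m\in C_\sigma$.
\end{proposition}

We can now take two feasible policies, apply~(i) to both, and follow the fixed points along the segment between the two resulting markings. By~(ii), only feasible policies are met on the way when $\alpha$ is close to $1$. This gives the following result.

\begin{theorem}\label{th:connected}
Consider a net satisfying Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] If no feasible policy is divergent, then the switch graph is connected.
\item[(ii)] If a connected component of the switch graph contains no divergent policy, then the cells of its policies cover $\Res$.
\end{enumerate}
\end{theorem}

\section{Hardness of the General Problem}\label{sec:hard}

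The first part of the next theorem deals with dynamics that need not come from a net. The second shows that Assumption~\ref{as:3} cannot be removed from Theorem~\ref{th:main}(i), whatever the algorithm.

\begin{theorem}\label{th:hard}
The following problems are NP-complete, even if $|\A_i|\le2$ for all $i$.
\begin{enumerate}
\item[(i)] Given a dynamics~\eqref{eq:D} whose resources are all free, decide whether a strictly feasible policy exists. Hardness holds for dynamics satisfying~\eqref{eq:S} for all policies.
\item[(ii)] Given a driven net with one input, and one of its strictly feasible policies, decide whether there is another one. Here $\Res$ consists of the markings with $\lambda>0$ and all other places empty, so that Assumptions~\ref{as:1} and~\ref{as:2} hold.
\end{enumerate}
In both settings, the strictly feasible policies cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$. Under the exponential time hypothesis, there is $c>0$ such that they cannot be listed in time $2^{cn}$ times a polynomial in the input size and their number.
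\end{theorem}

Thus, under the latter hypothesis, the exhaustive search of~\cite{ACG} over at most $2^n$ policies is optimal in these settings, up to the constant in the exponent.

We turn to the starting policy. A P-matrix is a square matrix whose principal minors are all positive. Given a P-matrix $M$ and a vector $b$, the problem P-LCP asks for the unique $\xi\ge0$ such that $M\xi+b\ge0$ and $\xi^\top(M\xi+b)=0$. We know of no polynomial time algorithm for it.

\begin{proposition}\label{prop:seed}
P-LCP reduces in polynomial time to finding one strictly feasible policy of a driven net satisfying Assumptions~\ref{as:1}--\ref{as:3}.
\end{proposition}

\section{Application to Emergency Department Models}\label{sec:ED}

\subsubsection{Starting from the Fluid Phase.}
In a \emph{service net}, the places other than the input loops are divided into \emph{queues} and \emph{pools}, subject to two conditions.
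\begin{enumerate}
\item[(a)] Every transition $i$ that is not an input has exactly one upstream queue $p(i)$, and this choice of places makes the net driven.
\item[(b)] Resources are returned: if $\rho\ge0$ and $[B]_p\rho=0$ for all queues $p$, then $[B]_p\rho\le0$ for all pools $p$.
\end{enumerate}
The \emph{fluid policy} selects $p(i)$ for every such $i$. We say that $\Res$ \emph{allows ample staffing} if, for some nonzero vector of arrival rates, it contains all the markings with these rates, empty queues and large enough pools.

\begin{corollary}\label{cor:service}
In a service net whose admissible set allows ample staffing, the fluid policy is strictly feasible. If Assumption~\ref{as:3} also holds, all the strictly feasible policies can be listed with polynomial delay, from the net and $\Res$ alone.
\end{corollary}

\subsubsection{The Emergency Department Revisited.}
The model of~\cite[Section~2]{ACG} has one input and nine synchronizations: registration R, triage T, entry in a cubicle C, junior consultation JC, senior consultation SC, validation by a senior JS, nursing care N, diagnostic tests D, and exit consultation EC. For a task U of duration $\tau_{\mathrm U}\ge1$, write $\hat z_{\mathrm U}(t)=z_{\mathrm U}(t-\tau_{\mathrm U})$, and put $y=\hat z_\JS+\hat z_\SC$. The places are listed in Table~\ref{tab:ED}, in which the routing proportions $\pi$ lie in $[0,1]$.

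\begin{table}[ht]
\caption{The places of the emergency department, apart from the input loop.}\label{tab:ED}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Place & Cumulative inflow & Downstream transitions\\
\midrule
queue & $z_{\mathrm{in}}$ & R\\
queue & $\hat z_{\mathrm R}$ & T\\
queue & $\hat z_{\mathrm T}$ & C\\
consultation queue & $z_{\mathrm C}$ & $\JC\succ\SC$\\
validation queue & $\hat z_\JC$ & JS\\
queue & $\pi_{\mathrm{care}}\,y$ & N\\
queue & $\pi_{\mathrm{test1}}\,y+\pi_{\mathrm{test2}}\,\hat z_{\mathrm N}$ & D\\
exit queue & $\hat z_{\mathrm D}$ & EC\\
\midrule
cubicles & $(1-\pi_{\mathrm{care}})\,y+\hat z_{\mathrm N}$ & C\\
juniors & $\hat z_\JS$ & JC\\
seniors & $y+\hat z_\EC$ & $\EC\succ\JS\succ\SC$\\
four private pools & $\hat z_{\mathrm U}$ & U, for $\mathrm U=\mathrm R,\mathrm T,\mathrm N,\mathrm D$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:ED}
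For all positive integer durations and all routing proportions, the emergency department is a service net and none of its policies is divergent. This remains true if private pools are removed, as in the reduced model of~\cite{ACG}.
\end{proposition}

\begin{remark}
This model is not covered by condition~\eqref{eq:S}. Let $\sigma$ select the juniors for JC, the seniors for JS, and the queues for the other tasks. With the notation of the proof of Proposition~\ref{prop:ED}, elimination gives
\[
\det(I-P^\sigma(\alpha))=(1-\alpha)\big(\beta-b(\gamma-1+\alpha^\varepsilon)\big).
\]
This equals $1$ at $\alpha=0$, and $(\tau_\JS-\tau_\SC+\varepsilon)(1-\alpha)^2+O((1-\alpha)^3)$ near $\alpha=1$. For $\varepsilon=1$ and the values $\tau_\JS=1$, $\tau_\SC=3$ used in~\cite{ACG}, the determinant therefore vanishes somewhere in $(0,1)$. The corresponding mode is nonzero on the starved transition SC, so it does not make $\sigma$ divergent.
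\end{remark}

\section{Concluding Remarks}

Unless $\mathrm P=\mathrm{NP}$, congestion diagrams cannot be computed in output-polynomial time in general. For a driven net with a known phase, a local search finds the whole diagram unless some strictly feasible policy is divergent. Three questions remain. First, we verified Assumption~\ref{as:3} by a direct argument on our models, and we give no efficient test for it. Second, our output includes the policies whose cells are not full-dimensional, and it describes cells as projections. It would be useful to list only the full-dimensional cells, with their facets. Finally, we do not know whether polynomial delay and polynomial space can be achieved together under our assumptions.

\appendix

\section{Proofs of the Statements of Sections~\ref{sec:model} and~\ref{sec:algo}}

Throughout the appendix, we write $\Lambda_{p,i}v=\sum_{j\prec_p i}v_j$.

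\begin{proof}[Lemma~\ref{lem:suff}]
(i) In a stationary regime, an input has $\rho_i=\lambda_i$. Any other transition has $0\le\rho_i\le[W(1)]_{p(i)}\rho$, because $\eta_i^{p(i)}\ge0$ and $\rho\ge0$. By induction along the acyclic graph, $\rho=0$ if all arrival rates vanish. The converse is clear. Now let $z(t)=\alpha^{-t}v$ solve~\eqref{eq:PN} with $m=0$ and $v\ge0$. An input has $v_i=\alpha v_i$, so $v_i=0$. Any other transition has $v_i\le[W(\alpha)]_{p(i)}v$. The same induction gives $v=0$.

(ii) A divergent policy, or a nonzero solution $\alpha^{-t}v$ for $m=0$, gives a nonzero vector in the kernel of some $I-P^\sigma(\alpha)$. This is excluded by~\eqref{eq:S}. Let $(\rho,u)$ be a stationary regime with policy $\sigma$ for $m=0$, and put $\delta=1-\alpha$. Since $\alpha^\tau=1-\tau\delta+O(\delta^2)$, the $i$th entry of $(I-P^\sigma(\alpha))(u+\rho/\delta)$ is
\[
-\eta_i^{\sigma(i)}/\delta-s_i^{\sigma(i)}+O(\delta)=O(\delta).
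\]
By~\eqref{eq:S}, the vector $u+\rho/\delta$ stays bounded as $\delta\to0$. Hence $\rho=0$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:LP}]
Clearly \eqref{eq:L} implies~\eqref{eq:HL}. Conversely, let $(\rho,u)$ be a stationary regime. Replacing $u$ by $u+t\rho$ leaves $\eta_i^a$ unchanged and replaces $s_i^a$ by $s_i^a+t\eta_i^a$. If $\eta_i^a=0$, this is $s_i^a\ge0$. If $\eta_i^a>0$, it is positive for large $t$. The equalities are preserved, so \eqref{eq:L} holds for large $t$. A projection of a polyhedral cone is a polyhedral cone, hence it is closed.

To test strict feasibility, maximize a new variable $\theta\le1$ subject to~\eqref{eq:L}, to $\sum_i\rho_i\ge\theta$, and to the inequalities of $\Res$, the strict ones being required to hold with a margin of at least $\theta$. The policy is strictly feasible if and only if this program is feasible with a positive value.\qed
\end{proof}

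\begin{proof}[Lemma~\ref{lem:net}]
Substituting $z(t)=u+\rho t$ in~\eqref{eq:PN} gives $\eta_i^p=\eta_p$ and $s_i^p=x_p+\varepsilon\Lambda_{p,i}\rho$. Let $\rho\ge0$. Then $\Lambda_{p,i}\rho\ge0$, with equality when $i$ has the lowest priority at $p$. So all the $s_i^p$ are nonnegative if and only if $x\ge0$. In that case, $s_i^{\sigma(i)}=0$ means that $x_{\sigma(i)}=0$ and that $\rho_j=0$ for all $j\prec_{\sigma(i)}i$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:main}]
After each output, the algorithm examines $K$ neighbors, and then outputs a new policy or stops. Each neighbor costs at most one linear program and one access to the set of marked policies. If this set is stored in a prefix tree, an access takes time polynomial in the input size. By Assumption~\ref{as:2}, feasible and strictly feasible policies coincide. So the algorithm lists, without repetition, the component of $\sigma_0$ in the switch graph. Both claims now follow from Theorem~\ref{th:connected}, which is proved below.\qed
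\end{proof}

\section{Proofs of the Statements of Section~\ref{sec:connected}}

\begin{proof}[Lemma~\ref{lem:fix}]
Put $x=m-B(\alpha)v$. Then
\begin{equation}\label{eq:Phi}
\Phi_{\alpha,m}(v)_i=\max\Big(0,\ v_i+\min_{p\in\A_i}(x_p+\Lambda_{p,i}v)\Big).
\end{equation}
A policy $\sigma$ is tight at $v$ if and only if $v\ge0$, $x\ge0$, and $x_{\sigma(i)}+\Lambda_{\sigma(i),i}v=0$ for each $i$. This gives the product structure, and shows that $v$ is a fixed point if some policy is tight.

Conversely, let $v$ be a fixed point, so that $v\ge0$. Fix a place $p$. If $v$ vanishes on all the downstream transitions of $p$, then $x_p=m_p+[W(\alpha)]_pv\ge0$. Otherwise, let $i$ be the downstream transition of lowest priority such that $v_i>0$. Then $\Lambda_{p,i}v=0$, and~\eqref{eq:Phi} gives $v_i\le v_i+x_p$. Thus $x\ge0$. The second argument of the maximum in~\eqref{eq:Phi} is therefore nonnegative for every $i$, so every minimum in~\eqref{eq:Phi} is zero. Any choice of minimizers is a tight policy.\qed
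\end{proof}

\begin{proof}[Proposition~\ref{prop:degree}]
We begin with $\alpha=0$. Since~\eqref{eq:PN} is explicit, $\Phi_{0,m}(v)_i$ depends only on $v_1,\dots,v_{i-1}$. For $\theta\in[0,1]$, the equation $v=\theta\Phi_{0,m}(v)$ thus has a unique solution, which is continuous in $\theta$. By homotopy to the identity on a large ball, $\Phi_{0,m}$ has a unique fixed point, of index $1$. For $m=0$, this fixed point is $0$.

(i) Suppose that fixed points $v_k$ of $\Phi_{\alpha_k,m_k}$ satisfy $\|v_k\|\to\infty$, with $(\alpha_k,m_k)$ in the compact set. We have $\Phi_{\alpha,cm}(cv)=c\,\Phi_{\alpha,m}(v)$ for $c>0$. Dividing by $\|v_k\|$ and taking a subsequence, we obtain a fixed point $v\ge0$ of $\Phi_{\alpha,0}$ with $\|v\|=1$ and $\alpha<1$. By the first paragraph, $\alpha>0$.

Put $x=-B(\alpha)v$ and $z(t)=\alpha^{-t}v$. For $m=0$, the term of index $p$ in~\eqref{eq:PN} exceeds $z_i(t)$ by
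\[
\alpha^{-t}\big(x_p+(1-\alpha^\varepsilon)\Lambda_{p,i}v\big).
\]
By Lemma~\ref{lem:fix}, this is nonnegative, and it vanishes at $p=\sigma(i)$ for a tight policy $\sigma$. So $z$ solves~\eqref{eq:PN}, contrary to Assumption~\ref{as:1}. This proves the bound. The homotopy that decreases $\alpha$ to $0$, with $m$ fixed, now shows that the degree on a large ball is $1$.

(ii) Let $v^*$ be such a fixed point of $\Phi_{\alpha,m}$, and put $x^*=m-B(\alpha)v^*$. For $0\le\beta\le\alpha$, set
\[
m(\beta)=m+(W(\alpha)-W(\beta))v^* .
\]
Since $v^*\ge0$ and the $W_\tau$ are nonnegative, $m(\beta)\ge0$. Moreover, for all $v$,
\begin{equation}\label{eq:x}
m(\beta)-B(\beta)v=x^*-B(\beta)(v-v^*).
\end{equation}
In particular, by Lemma~\ref{lem:fix}, $v^*$ is a fixed point of every $\Phi_{\beta,m(\beta)}$, with the same tight policies.

Choose an open ball $U$ around $v^*$ so small that the following holds for all $v\in\overline U$ and $\beta\in[0,\alpha]$: we have $v_j>0$ whenever $v^*_j>0$, and the entry $p$ of~\eqref{eq:x} is positive whenever $x^*_p>0$. Let $v\in\overline U$ be a fixed point of $\Phi_{\beta,m(\beta)}$, and let $\sigma$ be tight at $v$. By the choice of $U$, the policy $\sigma$ is also tight at $v^*$, so it is not divergent. The vector $d=v-v^*$ vanishes on the starved transitions. By~\eqref{eq:x}, $B(\beta)d$ vanishes on the selected places. If $\beta>0$, Definition~\ref{def:div} forces $d=0$. If $\beta=0$, then $d=0$ by the first paragraph.

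Hence $v^*$ is the only fixed point in $\overline U$ throughout the homotopy. Its index at $\beta=\alpha$ equals its index at $\beta=0$, which is $1$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:limit}]
Put $\delta=1-\alpha$ and $\widetilde W(\alpha)=\sum_{\tau\ge1}(1+\alpha+\dots+\alpha^{\tau-1})W_\tau$. This matrix is nonnegative, it tends to $\bar W$ as $\alpha\to1$, and
\begin{equation}\label{eq:B}
B(\alpha)=B+\delta\widetilde W(\alpha).
\end{equation}

(i) With $x$ and $\eta$ as in~\eqref{eq:N}, take $m_\alpha=x+\widetilde W(\alpha)\rho\ge0$ and $v=\rho/\delta\in V_\sigma$. By~\eqref{eq:B}, $m_\alpha-B(\alpha)v=x+\eta/\delta\in X_\sigma$. So $\sigma$ is tight at $v$. Finally, $m_\alpha\to x+\bar W\rho=m-Bu$.

(ii) The set
\[
Q=\{(\rho,\ Bu'+x,\ B\rho+\eta):\ \rho\in V_\sigma,\ u'\in\R^n,\ x,\eta\in X_\sigma\}
\]
is a polyhedral cone, hence it is closed. By Lemma~\ref{lem:net}, if $(\rho,\,m'-\bar W\rho,\,0)\in Q$, then $\rho$ is the throughput of a stationary regime with policy $\sigma$ for the marking $m'$.

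Let $v_k$ be the given fixed points. Put $\delta_k=1-\alpha_k$ and
\[
x_k=m_k-B(\alpha_k)v_k\in X_\sigma,\qquad\rho_k=\delta_kv_k\in V_\sigma,\qquad y_k=m_k-\widetilde W(\alpha_k)\rho_k .
\]
By~\eqref{eq:B}, $Bv_k+x_k=y_k$. Multiplying by $\delta_k$ gives $B\rho_k+\delta_kx_k=\delta_ky_k$. Therefore
\[
(\rho_k,\ y_k,\ \delta_ky_k)\in Q .
\]
If $(\rho_k)$ were unbounded, we could divide by $\|\rho_k\|$ and pass to the limit along a subsequence. This would give $(\rho,-\bar W\rho,0)\in Q$ with $\|\rho\|=1$, contrary to Assumption~\ref{as:1}. So a subsequence of $(\rho_k)$ converges to some $\rho$, and $(\rho,\,m-Bu-\bar W\rho,\,0)\in Q$. Adding $(0,Bu,0)\in Q$, we conclude that $m\in C_\sigma$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{th:connected}]
We treat both claims together. Let $\Gamma$ be a component of the switch graph with no divergent policy. Pick $\sigma^0\in\Gamma$ and a solution $(m^0,\rho^0,u^0)$ of $(\mathrm N_{\sigma^0})$ with $m^0\in\Res$. Let $m^0_\alpha$ be given by Proposition~\ref{prop:limit}(i). For claim~(i), take any feasible policy $\sigma^1$, and define $m^1\in\Res$, $u^1$ and $m^1_\alpha$ in the same way. For claim~(ii), take any $m^1\in\Res$, and put $u^1=0$ and $m^1_\alpha=m^1$. In both cases, set
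\[
m_\alpha^\theta=(1-\theta)m^0_\alpha+\theta m^1_\alpha\ge0\qquad(0\le\theta\le1).
\]

\emph{Step 1: for all $\alpha$ close enough to $1$ and all $\theta$, every policy tight at a fixed point of $\Phi_{\alpha,m_\alpha^\theta}$ is feasible.}
Otherwise, since there are finitely many policies, the same infeasible policy $\sigma$ would occur along sequences $\alpha_k\to1$ and $\theta_k\to\theta$. The corresponding markings tend to $m-Bu$, where $m=(1-\theta)m^0+\theta m^1$ and $u=(1-\theta)u^0+\theta u^1$. Since $\Res$ is convex, $m\in\Res$. Proposition~\ref{prop:limit}(ii) gives $m\in C_\sigma$, a contradiction.

\emph{Step 2: for such an $\alpha$, the map $\Phi_{\alpha,m^1_\alpha}$ has a fixed point all of whose tight policies belong to $\Gamma$.}
The set $Z=\{(\theta,v):\ \theta\in[0,1],\ v=\Phi_{\alpha,m_\alpha^\theta}(v)\}$ is compact, by Proposition~\ref{prop:degree}(i). By Lemma~\ref{lem:fix}, it is the union of the closed sets $Z_\sigma$ on which $\sigma$ is tight. The policies tight at one point of $Z$ are feasible by Step~1, and they form a Cartesian product. Any two of them are thus joined by single switches within this product, so they lie in one component of the switch graph. Hence the compact sets
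\[
Z'=\bigcup_{\sigma\in\Gamma}Z_\sigma\qquad\text{and}\qquad Z''=\bigcup_{\sigma\notin\Gamma}Z_\sigma
\]
are disjoint.

Choose a bounded relatively open set $O\subset[0,1]\times\R^n$ that contains $Z'$ and whose closure misses $Z''$. Its relative boundary misses $Z$, so $\deg(\id-\Phi_{\alpha,m_\alpha^\theta},O_\theta)$ does not depend on $\theta$. By Proposition~\ref{prop:degree}(ii), the compact section $Z'_\theta$ consists of isolated fixed points of index $1$. It is therefore finite, and the degree is its cardinality. Now $Z'_0$ is nonempty, because $\sigma^0$ is tight at a fixed point for $\theta=0$. So $Z'_1$ is nonempty, which proves Step~2.

\emph{Claim (i).} By Step~1 and Proposition~\ref{prop:degree}(ii), all the fixed points of $\Phi_{\alpha,m^1_\alpha}$ are isolated and have index $1$. By Proposition~\ref{prop:degree}(i), their indices sum to $1$. So there is exactly one. The policy $\sigma^1$ is tight at it, and Step~2 gives $\sigma^1\in\Gamma$.

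\emph{Claim (ii).} Apply Step~2 along a sequence $\alpha_k\to1$. Some $\sigma\in\Gamma$ is tight at a fixed point of $\Phi_{\alpha_k,m^1}$ for infinitely many $k$. Proposition~\ref{prop:limit}(ii) gives $m^1\in C_\sigma$.\qed
\end{proof}

\section{Proofs of the Statements of Section~\ref{sec:hard}}

In this section, we use the same letter for a counter and for its throughput. We write $\lambda$ for the input, and $a^+=\max(a,0)$. In the nets below, $\varepsilon=1$ and all tokens are produced with delay $1$.

Let $X$ and $Y$ be nonnegative linear combinations of transitions. The \emph{splitter} $\mathsf S(X,Y)$ consists of a place $p$ with inflow $X$, a place $p'$ with inflow $Y$, and a pair of transitions $(i,j)$ with $\A_i=\{p,p'\}$, $\A_j=\{p\}$ and $i\succ_p j$. The place $p$ is always selected, so $\rho_i+\rho_j=X$ in any solution of~\eqref{eq:N}. If $i$ selects $p$, then $j$ is starved and $\rho_i=X\le Y$. If $i$ selects $p'$, then $\rho_i=Y\le X$. In both cases,
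\begin{equation}\label{eq:split}
\rho_i=\min(X,Y),\qquad\rho_j=(X-Y)^+ .
\end{equation}
When $X\neq Y$, the choice of $i$ is determined by the throughputs.

\begin{proof}[Theorem~\ref{th:hard}]
Both problems are in NP by Theorem~\ref{th:LP}. Let $\varphi$ be a 3-CNF formula with $k$ variables and $l$ clauses. We may assume that the all-false assignment does not satisfy it.

(i) In the equations below, each occurrence of $r$ is a separate free resource. Take counters $\xi_0,\dots,\xi_k$ with $\xi_j(t)=r+\xi_j(t-1)$. Represent the positive and negative literals of variable $j$ by $\xi_j$ and $\xi_0-\xi_j$. For each variable $j$ and each clause $c$, add the counters
\begin{align*}
y_j(t)&=\min\big(r+\xi_j(t-1),\ r+\xi_0(t-1)-\xi_j(t-1)\big),\\
y'_j(t)&=r-y_j(t-1),\\
g_c(t)&=r+\textstyle\sum_{\ell\in c}\ell(t-1)-\xi_0(t-1).
\end{align*}
Each matrix $I-P^\sigma(\alpha)$ is block triangular, with diagonal blocks $(1-\alpha)I$ and a unitriangular matrix. So~\eqref{eq:S} holds.

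In a stationary regime, the throughputs $y_j$ and $y'_j=-y_j$ are nonnegative, so $y_j=0$ and $\xi_j\in\{0,\xi_0\}$. If $\rho\ne0$, then $\xi_0>0$. The inequalities $g_c\ge0$ then say that $(\xi_j/\xi_0)_j$ satisfies $\varphi$. Conversely, a satisfying assignment with $\xi_0=1$ defines a nonzero $\rho\ge0$ such that $\rho_i=\min_a[P^a]_i\rho$ for all $i$. Take $u=0$ and $r_i^a=[\bar P^a]_i\rho$. Then all the $s_i^a$ vanish, and any minimizing policy is strictly feasible.

(ii) The net consists of the input $\lambda$ and of the following parts:
\begin{itemize}
\item for each variable $j$, a splitter $\mathsf S(2\lambda,\,G_j)$ with transitions $(T_j,F_j)$, which represent the positive and the negative literal;
\item for each variable $j$, a splitter $\mathsf S(7T_j,\,11\lambda+3V)$ with transitions $(G'_j,G_j)$;
\item for each clause $c$, a splitter $\mathsf S(\lambda,\,\sum_{\ell\in c}\ell)$ with transitions $(V'_c,V_c)$;
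\item a transition $V$ with a single upstream place, of inflow $\sum_cV_c$.
\end{itemize}
Choosing the place $p$ in every splitter shows that the net is driven. By homogeneity, we take $\lambda=1$. By~\eqref{eq:split}, the throughputs of any stationary regime satisfy
\begin{equation}\label{eq:sat}
\begin{aligned}
T_j&=\min(2,G_j), & F_j&=2-T_j,\\
G_j&=(7T_j-11-3V)^+,\quad & V&=\textstyle\sum_c\big(1-\sum_{\ell\in c}\ell\big)^+ .
\end{aligned}
\end{equation}

\emph{From assignments to policies.} Take an assignment that is all-false or satisfies $\varphi$. Put $(T_j,F_j,G_j)=(2,0,3)$ if $j$ is true, and $(0,2,0)$ if $j$ is false. Let $V$ be the number of violated clauses. Then~\eqref{eq:sat} holds, and~\eqref{eq:split} gives the remaining throughputs. Every splitter has $X\ne Y$. Let its first transition select $p$ if $X<Y$, and $p'$ if $X>Y$. This defines a policy $\sigma$ with $\rho\in V_\sigma$ and $\eta\in X_\sigma$, and $\eta$ is positive at every unselected place. Distinct assignments give distinct policies.

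It remains to find $u$. In a splitter with $X<Y$, we set $u=0$ on the second transition. The equation $x_p=0$ then determines $u$ on the first one from its values on the transitions occurring in $X$. In a splitter with $X>Y$, the equations $x_p=x_{p'}=0$ determine $u$ on both transitions from its values on those occurring in $X$ and $Y$. These rules can be applied in the following order:
\begin{enumerate}
\item the input, and the $G_j$ with $j$ false, on which $u=0$;
\item the $T_j$ and $F_j$, which depend on $G_j$ only if $j$ is false;
\item the clause splitters, and then $V$;
\item the remaining $G'_j$ and $G_j$.
\end{enumerate}
Now $x$ vanishes on all selected places. Replacing $u$ by $u+t\rho$ replaces $x$ by $x+t\eta$, which belongs to $X_\sigma$ for large $t$. So $\sigma$ is strictly feasible. Let $\sigma_0$ be the policy of the all-false assignment. It is the policy given with the instance, and there is another one if $\varphi$ is satisfiable.

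\emph{From policies to assignments.} Consider a stationary regime with a policy other than $\sigma_0$. If all the $T_j$ vanished, \eqref{eq:sat} would give the throughputs of the all-false assignment, and these force the policy $\sigma_0$. So some $T_j$ is positive. For every such $j$, we have $T_j\le G_j=7T_j-11-3V$, that is,
\[
11+3V\le6T_j\le12 .
\]
Hence $V\le1/3$, and $F_j\le1/6$ whenever $T_j>0$. Declare $j$ true when $T_j>0$. Every false literal then has throughput at most $1/6$. A violated clause would give $V\ge1-3/6>1/3$. So $\varphi$ is satisfied.

\emph{Consequences for listing.} We use the standard argument of~\cite{LLR}. If $\varphi$ is unsatisfiable, there is no strictly feasible policy in~(i), and exactly one in~(ii). Run a listing algorithm for the time it is allowed on an instance with at most one output. The formula is unsatisfiable if and only if the algorithm stops within this time with the expected output. An output-polynomial algorithm would thus give $\mathrm P=\mathrm{NP}$. Finally, $n=O(k+l)$ in both constructions. Under the exponential time hypothesis, there is $c'>0$ such that 3-SAT cannot be solved in time $2^{c'(k+l)}$ times a polynomial~\cite{IPZ}. This gives the last claim.\qed
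\end{proof}

\begin{proof}[Proposition~\ref{prop:seed}]
We use two facts about a P-matrix $M$~\cite[Section~3.3]{CPS}. The complementarity problem has a unique solution $\xi^*$, and
\begin{equation}\label{eq:P}
e_j(Me)_j\le0\ \text{ for all }j\quad\Longrightarrow\quad e=0 .
\end{equation}
By Cramer's rule, we can compute an integer $H$ of polynomial size that exceeds all the entries of $\xi^*$.

Write the $j$th entry of $\xi-M\xi-\lambda b$ as $X_j-Y_j$, where $X_j$ and $Y_j$ are nonnegative combinations of $\lambda$ and the entries of $\xi$. Take an input $\lambda$ and, for each $j$, a splitter $\mathsf S(X_j,Y_j)$ with second transition $\zeta_j$. Add a transition $\xi_j$ with two private upstream places, of inflows $\zeta_j$ and $H\lambda$. Let $\Res$ consist of the marking with $\lambda=1$ and all other places empty. The places of inflows $H\lambda$ and $X_j$ make the net driven. So Assumptions~\ref{as:1} and~\ref{as:2} hold.

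We check that no policy is divergent. Let $d$ satisfy the equations of Definition~\ref{def:div}, and put $e_j=d_{\xi_j}$. The input loop gives $d_\lambda=0$. Either $\zeta_j$ is starved and $d_{\zeta_j}=0$, or both places of its splitter are selected and $d_{\zeta_j}=\alpha(e-Me)_j$. Moreover, $e_j$ equals $0$ or $\alpha d_{\zeta_j}$. So, for each $j$, either $e_j=0$ or $\alpha^2(Me)_j=-(1-\alpha^2)e_j$. By~\eqref{eq:P}, $e=0$. The equations of the splitters then give $d=0$.

By Proposition~\ref{prop:degree}(i), $\Phi_{\alpha,m}$ has a fixed point for every $\alpha<1$. Proposition~\ref{prop:limit}(ii) then shows that a strictly feasible policy exists. Given one, linear programming yields its throughputs. With $w=M\xi+b$, they satisfy $\xi_j=\min(H,(\xi_j-w_j)^+)$. Thus $0\le\xi_j\le H$, with $w_j\le0$ if $\xi_j>0$, and $w_j\ge0$ if $\xi_j<H$. The same holds for $\xi^*$ and $w^*=M\xi^*+b$. Hence $(\xi_j-\xi_j^*)(w_j-w_j^*)\le0$ for all $j$, and~\eqref{eq:P} gives $\xi=\xi^*$.\qed
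\end{proof}

\section{Proofs of the Statements of Section~\ref{sec:ED}}

\begin{proof}[Corollary~\ref{cor:service}]
Take arrival rates for which ample staffing is allowed, and empty queues. We define $\rho$ and $u$ along the acyclic graph. For an input, set $(\rho_i,u_i)=(\lambda_i,0)$. For a queue $p$, give its downstream transition of highest priority the values
\[
\rho_i=[W(1)]_p\rho,\qquad u_i=[W(1)]_pu-[\bar W]_p\rho,
\]
and give its other downstream transitions the values $(0,0)$. By~(a), this is well defined. For the fluid policy $\sigma$, we have $\rho\in V_\sigma$, and $\eta$ and $x$ vanish on the queues and input loops. On the pools, $\eta\ge0$ by~(b), and $x\ge0$ once their markings are large enough. So~\eqref{eq:N} holds with $\rho\ne0$.

By Lemma~\ref{lem:suff}(i), Assumption~\ref{as:1} holds, and we may add the constraint $\sum_i\lambda_i>0$ to $\Res$ to obtain Assumption~\ref{as:2}. Theorem~\ref{th:main}(i) then applies, starting from the fluid policy.\qed
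\end{proof}

\begin{proof}[Proposition~\ref{prop:ED}]
The equations are explicit for the order: input, R, T, C, EC, JS, JC, SC, N, D. Condition~(a) can be read in Table~\ref{tab:ED}. If the queues are balanced, then $\rho_\JS=\rho_\JC$, $\rho_{\mathrm C}=\rho_\JS+\rho_\SC$ and $\rho_{\mathrm N}=\pi_{\mathrm{care}}\rho_{\mathrm C}$. So every pool is balanced, which gives~(b).

Fix a policy and $\alpha\in(0,1)$, and let $d$ satisfy the equations of Definition~\ref{def:div}. We must show that $d=0$. Put
\[
a=\alpha^{\tau_\JC},\quad b=\alpha^{\tau_\JS},\quad c=\alpha^{\tau_\SC},\quad f=\alpha^{\tau_\EC},\quad y=b\,d_\JS+c\,d_\SC .
\]
The vector $d$ vanishes on the input and on any task that selects its private pool. Whatever the choices of R, T, N, D and C, it follows that $d_{\mathrm R}=d_{\mathrm T}=0$, that $d_{\mathrm N}\in\{0,\pi_{\mathrm{care}}y\}$, and that
\[
d_{\mathrm C}=\kappa y,\qquad \alpha^{\tau_{\mathrm D}}d_{\mathrm D}=hy,\qquad\text{for some }\kappa\in[0,1]\text{ and }h\ge0 .
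\]
It therefore suffices to show that $d$ vanishes on JC, JS, SC and EC. When they are selected, the places upstream of these transitions impose the following equations:
\begin{align*}
\text{consultation queue:}&\quad d_\JC+d_\SC=\kappa y,\\
\text{juniors:}&\quad d_\JC=b\,d_\JS,\\
\text{validation queue:}&\quad d_\JS=a\,d_\JC,\\
\text{exit queue:}&\quad d_\EC=hy,\\
\text{seniors:}&\quad (1-b)d_\JS+(1-c)d_\SC+(1-f)d_\EC=0 .
\end{align*}

If EC selects the seniors, then JS and SC are starved. So $y=0$ and $d_\EC=0$, and either choice of JC gives $d_\JC=0$. From now on, EC selects the exit queue. Then $d_\EC=hy$, and the equation of the seniors becomes $\beta d_\JS+\gamma d_\SC=0$, where
\[
\beta=1-b+(1-f)hb>0,\qquad\gamma=1-c+(1-f)hc>0 .
\]

Suppose that JC selects the juniors and JS selects the validation queue. Since $ab<1$, we get $d_\JC=d_\JS=0$. The choice of SC gives $(1-\kappa c)d_\SC=0$ or $\gamma d_\SC=0$. So $d_\SC=0$.

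In all the other cases, SC is starved, so $d_\SC=0$. The choice of JC gives $d_\JC=\kappa'b\,d_\JS$ with $\kappa'\in\{\kappa,1\}$. The choice of JS gives $\beta d_\JS=0$ or $(1-\kappa'ab)d_\JS=0$. So $d_\JS=d_\JC=0$.

In both situations $y=0$, hence $d_\EC=0$ and $d=0$. Removing private pools only removes policies, so the conclusion is unchanged.\qed
\end{proof}

\end{document}
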